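# Near-Optimal Defenses Against Gradient Reconstruction Among All Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), clients share gradients instead of data, yet the data can often be reconstructed from the gradients. Chen, Gürsoy and Lei (2024) bound the reconstruction error from below and choose the diagonal Gaussian noise that maximizes their bound at a given utility. They leave a tight analysis open.

We optimize the reconstruction error itself, over all randomized defenses. For every data distribution with finite variance, every model and every utility budget, a convex program over lists of $k$ candidate inputs certifies a $1-1/k$ fraction of the largest achievable error. This constant is sharp. For finitely supported data described by $N$ bits, we obtain a $(1-\epsilon)$-optimal defense in time $N^{O(1/\epsilon)}$, and we show that the exponent is optimal up to a constant factor under Gap-ETH. We also give the asymptotically optimal noise for large budgets in closed form. The gain over the earlier defense, and over every fixed Gaussian noise, can be arbitrarily large.

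## 1 Introduction

Much of the data that would be most valuable for machine learning is held by institutions that cannot release it. Federated Learning (McMahan et al., 2017) lets them train a common model by exchanging gradients.

These gradients still leak. Gradient reconstruction attacks recover training samples from them (Zhu et al., 2019; Geiping et al., 2020). The usual responses are to add noise, as in DP-SGD (Abadi et al., 2016), or to prune coordinates. Both slow down training, so one wants the most protection for a given loss of utility.

Chen, Gürsoy and Lei (2024), henceforth CGL, made this question precise. They derive a Cramér–Rao lower bound on the error of every attacker and maximize it within three families of defenses. Their optimality has two limits. It concerns a bound that, as they point out, is not tight. It also compares a defense only with others in the same family.

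In this work we remove both limits. Let $\Phi(C)$ be the supremum of the reconstruction error over all defenses with utility budget $C$. Our contributions are:

- We give a lower bound on the reconstruction error that needs no smoothness and is tight to a factor $1-1/k$ for every defense (Theorem 1).
- Our main theorem shows that maximizing this bound yields at least $(1-1/k)\Phi(C)$, with no violation of the budget (Theorem 2).
- We determine the leading term of the optimal leakage at large budgets, and a Gaussian noise that attains it (Theorem 3).
- We give an approximation scheme for the optimal defense and a matching conditional lower bound on its running time (Theorems 4 and 5).

Section 2 recalls the setting. Section 3 presents the bound, the defenses and the algorithm. Section 4 compares them with Gaussian noise on examples. Proofs are in Appendix A.

### 1.1 Related Works

Fisher information was used to bound reconstruction by Guo et al. (2022), Maeng et al. (2023) and Liu et al. (2024). CGL, the closest work, use such a bound to design defenses. The underlying van Trees inequality has been strengthened by Gill and Levit (1995), Aras et al. (2019) and Young (2026). These results bound the error of a given channel from below. They do not show that a defense is close to the best one.

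Optimization over all channels is standard in information-theoretic privacy (Calmon and Fawaz, 2012; Rassouli and Gündüz, 2018). For mean squared error, Wang et al. (2019) study a related $\chi^2$ trade-off. They give a spectral bound, which is tight near perfect privacy under a rank condition, and a convex program obtained by tightening the constraints. We know of no earlier multiplicative approximation scheme, or matching hardness result, for the problem considered here.

Several of our tools are borrowed. Describing a channel by its posteriors is the method of Bayesian persuasion (Kamenica and Gentzkow, 2011). Replacing a distribution by $k$ samples is Maurey's argument (Pisier, 1981), which Cheng et al. (2015) applied to posteriors to obtain additive approximations for signaling. We combine it with Rao–Blackwell averaging, so that the utility constraints are preserved exactly. Hiding the true state among fresh samples follows Dughmi and Xu (2016). The masking step in our hardness proof follows the idea of zero-knowledge proof checking (Kilian et al., 1997).

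## 2 Preliminaries

**Notations.** The data $x\in\mathbb R^m$, which may be a whole minibatch, has distribution $\mathcal D$ with finite second moment. The model gradient is $g(x)=\nabla_\Theta L(x,\Theta)\in\mathbb R^d$. For a distribution $\mu$ on $\mathbb R^m$, $\operatorname{Var}(\mu)$ is the trace of its covariance, and $V=\operatorname{Var}(\mathcal D)$. We call $\mu$ *$k$-uniform* if it is the empirical distribution of $k$ points, with repetitions allowed. We write $\|v\|_W^2=v^\top Wv$, and $\|\cdot\|_*$ is the nuclear norm. All maps are Borel.

### 2.1 Federated Learning and Gradient Reconstruction Attacks

We consider one round of training. A *defense* $S$ is a Markov kernel that turns $x$ into a message $y\in\mathbb R^d$, which the server uses in place of $g(x)$. It may depend on $x$ beyond $g(x)$, as the defenses implemented by CGL do. The attacker knows $\mathcal D$, $g$ and $S$. Its smallest possible error is
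$$B_{\mathcal D,S}=\min_R\mathbb E\|R(y)-x\|^2=\mathbb E\|x-\mathbb E[x\mid y]\|^2 .$$

### 2.2 The Bayesian Cramér–Rao Approach

Let $J_F(x)$ and $J_P$ be the Fisher information matrices of the defense and the prior. Under regularity assumptions, Theorem 1 of CGL reads, in our notation,
$$B_{\mathcal D,S}\ge\frac{m^2}{\mathbb E\operatorname{tr}J_F(x)+m\lambda_{\max}(J_P)}.\tag{1}$$
They measure utility by
$$U_1=\mathbb E\langle g(x),y\rangle,\qquad U_2=-\mathbb E\operatorname{Var}\big(\langle g(x),y\rangle\mid x\big).$$
Their Theorem 2 maximizes (1) over diagonal Gaussian noise subject to $U_2\ge-C$. The maximizer is
$$\Sigma_{ii}\propto\sqrt{\mathbb E\|\nabla_xg_i(x)\|^2\,/\,\mathbb E g_i(x)^2}.\tag{2}$$

## 3 Methodology

We describe a defense by the inputs it leaves the attacker unable to tell apart. This gives a lower bound that is both tight and linear in the design variables. We first state the bound, then define the utility constraint and optimize.

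### 3.1 The Reconstruction Error Lower Bound

**Definition 1.** A *candidate list* for $S$ is a random finitely supported distribution $\mu$ on $\mathbb R^m$, defined jointly with $(x,y)$, such that the conditional law of $x$ given $(\mu,y)$ is $\mu$.

An attacker who is handed the list learns nothing further from the message.

**Theorem 1.** *For every $\mathcal D$, every defense $S$ and every candidate list $\mu$,*
$$B_{\mathcal D,S}\ge\mathbb E\operatorname{Var}(\mu).\tag{3}$$
*For every $k\ge1$, some $k$-uniform candidate list satisfies $\mathbb E\operatorname{Var}(\mu)=(1-1/k)B_{\mathcal D,S}$.*

For a defense with a density, such as Gaussian noise, (3) can be evaluated by self-normalized importance sampling.

**Lemma 1.** *Suppose $S$ has a density $s(y\mid x)$. Let $x_1=x$, and let $x_2,x_3,\dots$ be samples from $\mathcal D$, independent of each other and of $(x,y)$. Then*
$$\mu_n=\frac{\sum_{i\le n}s(y\mid x_i)\,\delta_{x_i}}{\sum_{i\le n}s(y\mid x_i)}$$
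*is a candidate list for every $n$, and $\mathbb E\operatorname{Var}(\mu_n)\to B_{\mathcal D,S}$.*

**Remark 1.** For large $n$, this bound exceeds (1), or any refinement of (1), unless that bound already equals $B_{\mathcal D,S}$.

### 3.2 Training Utility

**Definition 2.** Fix a target update $h:\mathbb R^m\to\mathbb R^d$ with $\mathbb E\|h(x)\|<\infty$, and weight matrices $W(x)\succeq0$. A defense is *admissible* for the budget $C\ge0$ if $y$ is integrable and
$$\mathbb E[y\mid x]=h(x),\qquad \mathbb E\|y-h(x)\|_{W(x)}^2\le C.\tag{4}$$
We call the second expectation the *cost*. The optimal trade-off is
$$\Phi(C)=\sup\{B_{\mathcal D,S}: S\text{ admissible}\}.$$

The target fixes $U_1$. For $W(x)=g(x)g(x)^\top$ the cost is exactly $-U_2$. Thus $h=g$ covers the gradient noise of CGL, the clipped gradient covers their DP-SGD, and the mean of the pruned gradient covers any given pruning rule.

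Two constant weights are also useful. For $W=\mathbb E[gg^\top]$, the cost equals $-U_2$ whenever the noise is additive and independent of $x$. For $W=I$, it is the variance added to the stochastic gradient.

### 3.3 Optimal Gradient Defense

**List Defenses.** Let $\pi$ be a distribution over $k$-uniform distributions with $\int\mu\,\pi(d\mu)=\mathcal D$, and let $\psi$ assign a vector in $\mathbb R^d$ to each $\mu$. Consider the joint law $\pi(d\mu)\mu(dx)$. In the *$k$-list defense* $(\pi,\psi)$, the client draws $\mu$ conditionally on its data $x$ and sends $\psi(\mu)$.

Here $\mu$ is a candidate list. By Theorem 1, every attacker has error at least $\int\operatorname{Var}(\mu)\,\pi(d\mu)$, which we call the *certificate*. Let $\Phi_k(C)$ be the supremum of the certificate over admissible $k$-list defenses.

**Theorem 2 (Optimal Gradient Defense).** *Let $k\ge2$.*

*(a) Let $S$ be any defense with integrable output $y$. There is a $k$-list defense with certificate $(1-1/k)B_{\mathcal D,S}$ whose output $y'$ satisfies*
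$$\mathbb E[y'\mid x]=\mathbb E[y\mid x],\qquad \mathbb E\,\ell(x,y')\le\mathbb E\,\ell(x,y)$$
*for every $\ell\ge0$ that is convex in its second argument.*

*(b) For all $\mathcal D$, $h$, $W$ and $C$,*
$$\Big(1-\frac1k\Big)\Phi(C)\le\Phi_k(C)\le\Phi(C).\tag{5}$$

*(c) The constant $1-1/k$ in (5) cannot be increased, even for $h(x)=g(x)=x$ and $W=I$.*

**Remark 2.** The list defense in (a) has the same $U_1$ as $S$, and its $U_2$ is at least as large. This holds for the defenses of CGL and for any defense designed from a sharper Cramér–Rao inequality. In contrast, (1) and (2) satisfy no analogue of (5) with any positive constant (Section 4.1).

### 3.4 Optimal Gradient Noise

At large budgets, Gaussian noise is optimal to first order among all defenses. The right covariance is in general not diagonal. It depends on the cross-covariance between update and data, rather than on the mean squared Jacobian used in (2).

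**Theorem 3 (Optimal Gradient Noise).** *Let $W\succ0$ be constant, let $h$ be bounded, and suppose that $A=W^{1/2}\operatorname{Cov}(h(x),x)$ is nonzero. For every $C$,*
$$\Phi(C)\le V-\frac{\|A\|_*^2}{C+\mathbb E\|h-\mathbb Eh\|_W^2}.\tag{6}$$
*For $C>d^3$, the defense $S:y\sim\mathcal N(h(x),\Sigma)$ with*
$$\Sigma=W^{-1/2}\Big(\lambda(AA^\top)^{1/2}+C^{2/3}I\Big)W^{-1/2},\qquad\lambda=\frac{C-dC^{2/3}}{\|A\|_*},$$
*is admissible. As $C\to\infty$ with $\mathcal D,h,W$ fixed, both $B_{\mathcal D,S}$ and $\Phi(C)$ equal*
$$V-\|A\|_*^2/C+O(C^{-4/3}).$$

Expansions at low signal-to-noise ratio are classical (Guo et al., 2005), and a square-root covariance also arises for mutual information (Xiao and Devadas, 2023). The content of Theorem 3 is that non-Gaussian and data-dependent defenses cannot improve the coefficient $\|A\|_*^2$.

### 3.5 Algorithm design

Suppose first that $\mathcal D=\sum_{i=1}^np_i\delta_{x_i}$, with distinct points and $p_i>0$. Put $h_i=h(x_i)$ and $W_i=W(x_i)$. A $k$-uniform distribution is a probability vector $a\in\mathbb R^n$ whose entries are multiples of $1/k$, and there are at most $n^k$ of them. Then $\Phi_k(C)$ is the value of
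$$\begin{aligned}\sup_{\pi\ge0,\ \psi}\quad&\sum_a\pi_a\operatorname{Var}(a)\\ \text{subject to}\quad&\sum_a\pi_aa_i=p_i,\qquad\sum_a\pi_aa_i\psi_a=p_ih_i\qquad(1\le i\le n),\\&\sum_{a,i}\pi_aa_i\|\psi_a-h_i\|_{W_i}^2\le C.\end{aligned}\tag{7}$$
This program is convex in the variables $(\pi_a,\pi_a\psi_a)$. For a general distribution, the client applies it to a pool of samples that contains its own data.

> **Algorithm 1: Near-Optimal List Defense**
>
> **Input:** data $x$, target $h$, weights $W$, budget $C$, accuracy $\epsilon$, and either a finite description of $\mathcal D$ or a sampler and a pool size $n$.
>
> **Output:** defended gradient $y$.
>
> **Step 1:** If only a sampler is given, draw $n-1$ private samples. Replace $\mathcal D$ by the empirical distribution of these samples and $x$.
>
> **Step 2:** Set $k=\lceil2/\epsilon\rceil$. Find a feasible solution of (7) within a factor $1-\epsilon/2$ of its value, by a rule that depends only on the program.
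>
> **Step 3:** If $x=x_i$, draw $a$ with probability $\pi_aa_i/p_i$ and return $y=\psi_a$.

**Theorem 4.** *Let $C>0$ and $0<\epsilon<1$.*

*(a) For a finite instance with rational entries and bit length $N$, Step 2 can be done in time $N^{O(1/\epsilon)}$. The resulting defense is admissible, and its certificate lies in $[(1-\epsilon)\Phi(C),\Phi(C)]$.*

*(b) For general $\mathcal D$, suppose $\mathbb E\operatorname{tr}W(x)<\infty$ and $W(x)\succeq w_0I$ for some $w_0>0$. The sampled defense $S_n$, in exact arithmetic, is admissible for every $n$, and*
$$\liminf_{n\to\infty}B_{\mathcal D,S_n}\ge(1-\epsilon)\Phi(C).$$

The exponent in (a) is optimal under the Gap Exponential Time Hypothesis (Gap-ETH), which is stated in Appendix A.6.

**Theorem 5.** *Assume Gap-ETH. There are constants $\eta,\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, no algorithm running in time $O(N^{\eta/\epsilon})$ computes a number in $[(1-\epsilon)\Phi(C),\Phi(C)]$ on all finite instances. This holds even for $h=g$ and $W=I$. Assuming only $\mathrm P\ne\mathrm{NP}$, no such algorithm runs in time polynomial in $N$ and $1/\epsilon$.*

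## 4 Examples

Our comparisons are analytic. Any map $g$ is a model gradient, for the loss $\langle\Theta,g(x)\rangle$. Throughout this section $h=g$.

### 4.1 The Diagonal Noise of CGL

Let $x\sim\mathcal N(0,1)$ and $g(x)=(x,\cos\omega x)$ with $\omega\ge1$. Use the utility of CGL with budget $C=6$. Formula (2) gives
$$\Sigma_{11}=\frac{6}{1+\frac\omega2\sqrt{1-e^{-4\omega^2}}}\le\frac{18}{\omega},$$
so the attack $R(y)=y_1$ has error at most $18/\omega$.

Now send $2g(x)$ or $0$ according to a fair coin. This is unbiased, and $-U_2=\mathbb E\|g\|^4\le\mathbb E(x^2+1)^2=6$. Even an attacker who sees the coin has error at least $1/2$. Hence $\Phi(6)\ge1/2$, and (2) is suboptimal by a factor of at least $\omega/36$.

### 4.2 Gaussian Noise with Any Covariance

Let $g(x)=x$, $W=I$ and $V>0$. For every such $\mathcal D$,
$$\Phi(C)=\frac{VC}{V+C}.\tag{8}$$
To see this, put $\bar x=\mathbb Ex$ and $\rho=V/(V+C)$. Against any admissible defense, the attack $\bar x+\rho(y-\bar x)$ has error at most $(1-\rho)^2V+\rho^2C=VC/(V+C)$. Conversely, send $\bar x+(x-\bar x)/\rho$ with probability $\rho$, and $\bar x$ otherwise. This costs $C$ and leaves error at least $(1-\rho)V$.

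Take $\mathcal D$ uniform on the basis vectors $e_1,\dots,e_m$, with $m\ge2$ and $C=1$. Then $\Phi(1)\ge1/3$. Consider any noise $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le1$, and call coordinate $i$ quiet if $\Sigma_{ii}\le1/(16\ln m)$. At most $16\ln m$ coordinates are not quiet. With probability at least $1-2/m$, the noise in every quiet coordinate is below $1/2$ in absolute value. Guessing the basis vector of the largest quiet coordinate therefore gives
$$B_{\mathcal D,S}\le\frac{32\ln m+4}{m}.$$
This bound is trivial if no coordinate is quiet. So every fixed Gaussian noise is suboptimal by a factor $\Omega(m/\log m)$.

### 4.3 Zero Loss of Second-Order Utility

Let $W(x)=g(x)g(x)^\top$, and suppose the gradients of $k$ independent samples are almost surely linearly independent. Then
$$\Phi(0)\ge(1-1/k)V.$$

Let $\mu$ be the empirical distribution of $x_1=x$ and $k-1$ fresh samples. Let $v=v(\mu)$ be the least-norm solution of $\langle g(x_i),v\rangle=\|g(x_i)\|^2$ for $i\le k$. If $\|v\|>T$, send $g(x)$. Otherwise send $v$ with probability $1-t$, and $v+(g(x)-v)/t$ with probability $t$.

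This defense is unbiased and always satisfies $\langle g(x),y\rangle=\|g(x)\|^2$, so $U_2=0$. An attacker who sees $\mu$ and the coin still has error at least $(1-t)\mathbb E[\operatorname{Var}(\mu)\mathbf 1_{\|v\|\le T}]$. Let $t\to0$ and $T\to\infty$.

For $x\sim\mathcal N(0,I_m)$ and $g(x)=x$, this gives $\Phi(0)\ge m-1$. The noise (2) has error $mC/(m+C)$, which vanishes as $C\to0$. The example also shows that $U_2$ ignores perturbations orthogonal to the gradient, which is why Definition 2 allows other weights.

## 5 Discussion

We characterized the best reconstruction error over all defenses by a hierarchy of convex programs with a sharp approximation ratio. For finite distributions, we determined the order of the exponent needed to compute it, assuming Gap-ETH.

Several limitations remain. Algorithm 1 is expensive, and we have not tested it on trained networks. For continuous distributions we prove convergence in the pool size, but no rate. As in CGL, the guarantee concerns average squared error in one round. It does not imply differential privacy, and the optimal defense in Section 4.2 sometimes reveals the data completely. Tail guarantees and repeated rounds are natural next questions.

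## Appendix A: MISSING PROOFS

Write $P_y$ for the conditional law of $x$ given $y$, so that $B_{\mathcal D,S}=\mathbb E\operatorname{Var}(P_y)$.

### A.1 Proof of Theorem 1

Additional information cannot increase the minimum mean squared error. Hence
$$B_{\mathcal D,S}\ge\mathbb E\|x-\mathbb E[x\mid\mu,y]\|^2=\mathbb E\operatorname{Var}(\mu).$$

For the second claim, put $x_1=x$. Given $(x,y)$, draw $x_2,\dots,x_k$ independently from $P_y$, and let $\mu=\frac1k\sum_i\delta_{x_i}$. Given $y$, the $k$ points are i.i.d. By symmetry, $\mathbb E[f(x_i)\mid\mu,y]$ does not depend on $i$, for any bounded $f$. Averaging over $i$ shows that it equals $\int f\,d\mu$, so $\mu$ is a candidate list. Finally,
$$\mathbb E\operatorname{Var}(\mu)=\frac1{2k^2}\sum_{i\ne j}\mathbb E\|x_i-x_j\|^2=\frac{k(k-1)}{2k^2}\cdot2B_{\mathcal D,S}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Let $\mathcal D_n=\frac1n\sum_{i\le n}\delta_{x_i}$. Given $\mathcal D_n$, the data has law $\mathcal D_n$ by exchangeability, and $y$ is still generated from $x$ by $S$. By Bayes' rule, the law of $x$ given $(\mathcal D_n,y)$ is $\mu_n$. Since $\mu_n$ is a function of $(\mathcal D_n,y)$, the tower property shows that it is a candidate list.

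For almost every $y$, we have $\int s(y\mid x)\,\mathcal D(dx)>0$ and $\int(1+\|x\|^2)s(y\mid x)\,\mathcal D(dx)<\infty$. Apply the strong law of large numbers to the weighted moments of orders $0$, $1$ and $2$. This gives
$$\operatorname{Var}(\mu_n)\to\operatorname{Var}(P_y)\quad\text{almost surely}.\tag{9}$$
Fatou's lemma gives $\liminf\mathbb E\operatorname{Var}(\mu_n)\ge B_{\mathcal D,S}$, and (3) gives the reverse bound. $\blacksquare$

### A.3 Proof of Theorem 2

(a) Take the $k$-uniform list $\mu$ from Theorem 1. Let $\pi$ be its law, and set $y'=\psi(\mu)=\mathbb E[y\mid\mu]$. The pair $(\mu,x)$ has law $\pi(d\mu)\mu(dx)$. So $(\pi,\psi)$ is a $k$-list defense with the stated certificate.

The law of $x$ given $(\mu,y)$ depends only on $\mu$. Thus $x$ and $y$ are conditionally independent given $\mu$, and
$$y'=\mathbb E[y\mid\mu,x].$$
The tower property gives $\mathbb E[y'\mid x]=\mathbb E[y\mid x]$. Jensen's inequality, conditionally on $(\mu,x)$, gives $\ell(x,y')\le\mathbb E[\ell(x,y)\mid\mu,x]$.

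(b) The upper bound follows from (3). For the lower bound, apply (a) to an admissible $S$ with $\ell(x,y)=\|y-h(x)\|_{W(x)}^2$, and take the supremum over $S$.

(c) Let $\mathcal D$ be uniform on $e_1,\dots,e_m$. A distribution with weights $a_i$ on at most $k$ of these points has variance $1-\sum_i a_i^2\le1-1/k$. Hence $\Phi_k(C)\le1-1/k$. By (8) with $V=1-1/m$, we have $\Phi(C)\to1$ as $m,C\to\infty$. $\blacksquare$

### A.4 Proof of Theorem 3

After translating and multiplying $y$ and $h$ by $W^{1/2}$, we may assume $W=I$, $\mathbb Ex=0$ and $\mathbb Eh=0$. Write $\hat x=\mathbb E[x\mid y]$, so that $\mathbb E\|\hat x\|^2=V-B_{\mathcal D,S}$.

**Upper bound.** Choose a $d\times m$ matrix $U$ of operator norm at most $1$ with $\operatorname{tr}(U^\top A)=\|A\|_*$. An admissible defense has $\mathbb E[yx^\top]=A$ and $\mathbb E\|y\|^2\le C+\mathbb E\|h\|^2$. Therefore
$$\|A\|_*=\mathbb E\langle y,Ux\rangle=\mathbb E\langle y,U\hat x\rangle\le\sqrt{(C+\mathbb E\|h\|^2)(V-B_{\mathcal D,S})}.$$
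This proves (6).

**Gaussian noise.** The cost is $\operatorname{tr}\Sigma=\lambda\|A\|_*+dC^{2/3}=C$. Put $u(x)=\Sigma^{-1/2}h(x)$ and $\beta=C^{-2/3}\sup\|h\|^2$, so that $\|u\|^2\le\beta$. Given $x$, the vector $\Sigma^{-1/2}y$ has density
$$f_x(z)=\exp\big(\langle u(x),z\rangle-\|u(x)\|^2/2\big)$$
with respect to the standard Gaussian measure $\nu$. Since $\mathbb Eu=0$, Jensen's inequality gives $\mathbb E_xf_x(z)\ge e^{-\beta/2}$. With $x'$ an independent copy of $x$,
$$V-B_{\mathcal D,S}=\int\frac{\|\mathbb E_x[xf_x(z)]\|^2}{\mathbb E_xf_x(z)}\,\nu(dz)\le e^{\beta/2}\,\mathbb E\big[\langle x,x'\rangle e^{\langle u(x),u(x')\rangle}\big].$$

Expand the last exponential. The constant term contributes $0$. If $s_i$ are the singular values of $A$, the linear term contributes
$$\operatorname{tr}(A^\top\Sigma^{-1}A)=\sum_i\frac{s_i^2}{\lambda s_i+C^{2/3}}\le\frac{\|A\|_*}{\lambda}.$$
The remainder contributes at most $V\beta^2e^\beta/2$. Hence
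$$V-B_{\mathcal D,S}\le e^{\beta/2}\Big(\frac{\|A\|_*^2}{C-dC^{2/3}}+\frac{V\beta^2e^\beta}2\Big)=\frac{\|A\|_*^2}{C}+O(C^{-4/3}).$$
Together with (6), this proves both expansions. $\blacksquare$

### A.5 Proof of Theorem 4

**(a)** We use the following result (Grötschel et al., 1988, Section 4.3). Suppose a convex body is given by a weak membership oracle, a ball inside it and a ball containing it. For a rational linear objective and a rational $\theta>0$, one can find a rational point within distance $\theta$ of the body whose value is at least the maximum minus $\theta$. The time and the number of oracle calls are polynomial in the dimension and the bit lengths.

The case $n=1$ is trivial. Otherwise let $\mathcal A$ be the set of $k$-uniform vectors that are not point masses, and let $T=|\mathcal A|\le n^k$. Use $(\pi_a)_{a\in\mathcal A}$ as coordinates. The first constraint of (7) determines the remaining weights:
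$$\pi_{e_i}=p_i-\delta_i,\qquad\delta_i=\sum_{a\in\mathcal A}\pi_aa_i.$$
Let $F\subset[0,1]^T$ consist of the points at which all weights are positive and some $\psi$ satisfies (7).

*Convexity.* Two feasible solutions can be mixed by mixing the vectors $(\pi_a,\pi_a\psi_a)$. The equalities are preserved, and the cost constraint is preserved by Jensen's inequality. So $F$ is convex.

*Membership.* Fix positive rational weights. The equalities for $\psi$ are solvable, since $\psi_{e_i}$ appears only in the $i$-th one. Minimizing the cost is then the minimization of a nonnegative quadratic over a nonempty affine space. This amounts to solving a rational linear system. So membership in $F$ is decided exactly, and a suitable $\psi$ is found, in polynomial time. This gives a weak membership oracle for the closure of $F$.

*Inner ball.* Put
$$H=1+\max_i\|h_i\|_{W_i}^2,\qquad\tau=\frac1{6T}\min\Big\{\min_ip_i,\ \frac CH\Big\}.$$
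For $\pi\in[\tau,3\tau]^T$, we have $\sum_i\delta_i\le3T\tau$ and $\delta_i\le p_i/2$. Take $\psi_a=0$ on $\mathcal A$ and $\psi_{e_i}=p_ih_i/(p_i-\delta_i)$. The equalities hold, and the cost is
$$\sum_i\Big(\delta_i+\frac{\delta_i^2}{p_i-\delta_i}\Big)\|h_i\|_{W_i}^2\le2H\sum_i\delta_i\le C.$$
Thus $F$ contains the ball of radius $\tau$ around $\pi^0=(2\tau,\dots,2\tau)$. The objective value $v_0$ at $\pi^0$ is a positive rational of bit length $N^{O(k)}$. Mixing any feasible solution with this one shows that the supremum over $F$ is $\Phi_k(C)$.

*Optimization.* Put $t=\epsilon/2$. Apply the quoted result with $\theta=t\min\{\tau/2,v_0\}$ to get a point $\tilde\pi=\pi'+e$, where $\pi'\in F$ and $\|e\|\le2\theta$. Then
$$(1-t)\tilde\pi+t\pi^0=(1-t)\pi'+t\Big(\pi^0+\frac{1-t}te\Big)\in F.$$
Its value is at least $(1-t)(\Phi_k(C)-\theta)+tv_0\ge(1-t)\Phi_k(C)$. By (5), this is at least $(1-\epsilon)\Phi(C)$. The total time is $N^{O(k)}$.

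**(b)** Let $\mathcal D_n$ be the pool distribution, and write $\Phi^{(n)}(C)$ for the optimal trade-off under the prior $\mathcal D_n$. Given $\mathcal D_n$, the data has law $\mathcal D_n$. So (4) holds conditionally on the pool. The assumption $W\succeq w_0I$ makes $y$ integrable, and (4) then holds unconditionally. Revealing $\mathcal D_n$ to the attacker and using (3) and (5) gives
$$B_{\mathcal D,S_n}\ge(1-\epsilon)\,\mathbb E\,\Phi^{(n)}(C).$$

It remains to show that $\liminf\mathbb E\,\Phi^{(n)}(C)\ge\Phi(C)$. Fix an admissible $S$ and $t\in(0,1)$. Define $S'$ as follows. Output $h(x)$ with probability $t$, and follow $S$ otherwise. Then add independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$ and $\sigma^2\mathbb E\operatorname{tr}W\le tC/2$.

The defense $S'$ has a density, conditional mean $h$, and cost at most $(1-t/2)C$. Revealing the coin and the added noise shows that $B_{\mathcal D,S'}\ge(1-t)B_{\mathcal D,S}$.

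Let $c(x)$ be the conditional cost of $S'$ given $x$, and let $E_n$ be the event $\int c\,d\mathcal D_n\le C$. By the strong law, $\mathbf 1_{E_n}\to1$ almost surely. On $E_n$, the defense $S'$ is almost surely admissible for $\mathcal D_n$. Its error under that prior is $\mathbb E[\operatorname{Var}(\mu_n)\mid\mathcal D_n]$, where $\mu_n$ is the list of Lemma 1 for $S'$. By (9) and Fatou's lemma,
$$\liminf\mathbb E\,\Phi^{(n)}(C)\ge\liminf\mathbb E[\mathbf 1_{E_n}\operatorname{Var}(\mu_n)]\ge(1-t)B_{\mathcal D,S}.$$
Let $t\to0$ and take the supremum over $S$. $\blacksquare$

### A.6 Proof of Theorem 5

Consider 3-CNF formulas in which each variable occurs a bounded number of times. The gap problem is to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses. For suitable constants, this problem is NP-hard (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).

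Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that, for suitable constants and some $\delta>0$, it cannot be solved in time $O(2^{\delta M})$ on formulas with $M$ clauses. The restriction to bounded occurrence is obtained by the linear-size reduction of Papadimitriou and Yannakakis.

In our instance, the data is a block of constraints together with a local solution of that block. A global solution will let the client hide which block it holds.

**Step 1: equations over $\mathbb F_3$.** Let $O(\cdot,\cdot,\cdot)$ say that exactly one of three literals is true. A clause $l_1\vee l_2\vee l_3$ holds if and only if there are values of four fresh variables with
$$O(\neg l_1,z_1,z_2),\qquad O(l_2,z_2,z_3),\qquad O(\neg l_3,z_3,z_4).$$
Encode true by $-1$ and false by $1$ in $\mathbb F_3$. Each condition becomes an equation
$$\theta_1z_{v_1}+\theta_2z_{v_2}+\theta_3z_{v_3}=1\tag{10}$$
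in three distinct variables $z_v\in\{\pm1\}$, with $\theta_i\in\{\pm1\}$.

Let $M$ now denote the number of equations. There are constants $\Delta$ and $\gamma_1>0$, with $\gamma_1$ rational, such that each equation shares variables with at most $\Delta$ others, and in the no case every assignment violates at least $\gamma_1M$ equations.

**Step 2: groups.** Fix an integer $K$ with $\Delta+1\le K\le M$, and let $b=\lceil M/K\rceil$. Greedily partition the equations into $\Delta+1$ classes, each consisting of variable-disjoint equations. Cut each class into groups of size $b$, padding its last group with equations on fresh variables. There are at most $2K$ groups and at most $M+(\Delta+1)b\le3M$ equations.

**Step 3: masking.** Replace each $z_v$ by two variables $\alpha_v,\beta_v\in\{\pm1\}$. Give each equation private variables $p_1,p_2,p_3,q_1,q_2,q_3,t\in\mathbb F_3$, and replace it by three constraints:
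$$\text{(I)}\ \ \beta_{v_i}=p_i+q_i\ \ (i=1,2,3),\qquad\text{(II)}\ \sum_i\theta_i\alpha_{v_i}p_i=t,\qquad\text{(III)}\ \sum_i\theta_i\alpha_{v_i}q_i=1-t.$$
Add two private, unconstrained $\pm1$ variables to each of (II) and (III). Every constraint then has exactly nine variables.

A *block* consists of the constraints of one type from one group. There are $r\le6K$ blocks, each containing $b$ variable-disjoint constraints, and $rb\le9M$.

If (I)–(III) hold, then $z_v=\alpha_v\beta_v$ satisfies (10). So in the no case every assignment violates at least $\gamma rb$ constraints, where $\gamma=\gamma_1/9$.

In the yes case, fix a solution $z$. Draw all $\alpha$, all $p$ and all unconstrained variables uniformly and independently. Set $\beta_v=\alpha_vz_v$ and $q_i=\beta_{v_i}-p_i$, and define $t$ by (II). All constraints then hold.

Apart from the unconstrained variables, the solutions of (I), (II) and (III) are parametrized by $(\beta,p)$, $(\alpha,p)$ and $(\alpha,q)$ respectively. Each of these tuples is uniformly distributed. Different constraints in one block use independent randomness. Hence *the restriction of this random solution to any block is uniform over the solutions of that block*.

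**Step 4: the instance.** Put $\kappa=(\gamma/36)^2$. Draw a uniform block $J$ and a uniform solution $(c_u)$ of that block. Draw an independent uniform real sign $\rho_u$ for each of its $9b$ variables $u$. The data is
$$x=(e_J,\xi)\in\mathbb R^{r+1},$$
where the rational number $\xi\in[0,\kappa/r]$ encodes $(c,\rho)$ injectively.

For every variable $u$, define $g_u(x)\in\mathbb R^3$, with coordinates indexed by $\mathbb F_3$, by
$$g_u(x)=\begin{cases}\rho_ue_{c_u}&\text{if }u\text{ occurs in block }J,\\0&\text{otherwise.}\end{cases}$$
Let $d_u$ be the number of constraints containing $u$, so that $\sum_ud_u=9rb$. The gradient $g(x)$ consists of $d_u$ copies of each $g_u(x)$. Take $h=g$, $W=I$ and
$$C=9rb-\mathbb E\|g(x)\|^2.$$
We have $C>0$, since no block contains all the variables. An unbiased defense is admissible exactly when $\mathbb E\|y\|^2\le9rb$.

The support has at most $r\,6^{9b}$ points. The bit length $N$ and the construction time are therefore at most $2^{c_1M/K}M^{c_1}$, for a constant $c_1$ independent of $K$.

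**Step 5: the yes case.** Draw the random solution $c$ of Step 3, independent signs $\rho_u$ for all variables, and an independent uniform block $J$. Let $x$ encode $J$ and the restriction of $(c,\rho)$ to it. By Step 3, $x\sim\mathcal D$. Let $y$ consist of $d_u$ copies of $\rho_ue_{c_u}$ for every $u$, and let the defense be the conditional law of $y$ given $x$.

For $u$ in block $J$, these copies equal $g_u(x)$. For other $u$, the independent sign makes their conditional mean zero. So the defense is unbiased, and it is admissible because $\|y\|^2=9rb$. Since $y$ is independent of $J$,
$$\Phi(C)\ge1-1/r.\tag{11}$$

**Step 6: the no case.** Take any admissible defense. Let $y_u\in\mathbb R^3$ be the average of the $d_u$ parts of $y$ that belong to $u$. Then $\mathbb E[y_u\mid x]=g_u(x)$. For a constraint $G$ and a block $j$, define
$$\sigma_G^2=\sum_{u\in G}\|y_u\|^2,\qquad\phi_G=\max_{c\text{ satisfying }G}\ \sum_{u\in G}|y_{u,c_u}|,\qquad\phi_j=\sum_{G\in j}\phi_G.$$
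By convexity, $\sum_G\sigma_G^2=\sum_ud_u\|y_u\|^2\le\|y\|^2$. Hence
$$\mathbb E\sum_G\sigma_G^2\le9rb.\tag{12}$$
Let $w_j=\Pr(J=j\mid y)$. Unbiasedness gives
$$9b=\mathbb E\sum_{u}\langle y_u,g_u(x)\rangle\le\mathbb E\phi_J=\mathbb E\sum_jw_j\phi_j.\tag{13}$$

Decode an assignment from $y$ by choosing, for each $u$, a value in its domain that maximizes $|y_{u,c}|$. Every other value in the domain has $|y_{u,c}|\le\|y_u\|/\sqrt2$. By Cauchy–Schwarz, $\phi_G\le3\sigma_G$ always holds. If the decoded assignment violates $G$, every solution of $G$ differs from it in some variable, and so $\phi_G\le\sqrt{9-1/2}\,\sigma_G$.

At least $\gamma rb$ constraints are violated. Cauchy–Schwarz and (12) therefore give
$$\mathbb E\,\frac1r\sum_j\phi_j\le\frac1r\sqrt{(9-\gamma/2)rb}\,\sqrt{9rb}\le9b\Big(1-\frac\gamma{36}\Big).\tag{14}$$
Also $\phi_j^2\le9b\sum_{G\in j}\sigma_G^2$, so $\mathbb E\sum_j\phi_j^2\le81rb^2$. Subtracting (14) from (13) yields
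$$\frac{9b\gamma}{36}\le\mathbb E\sum_j\Big(w_j-\frac1r\Big)\phi_j\le9b\sqrt r\,\Big(\mathbb E\sum_j\Big(w_j-\frac1r\Big)^2\Big)^{1/2}.$$
Thus $\mathbb E\sum_j(w_j-1/r)^2\ge\kappa/r$.

The least error in estimating $e_J$ is $1-1/r-\mathbb E\sum_j(w_j-1/r)^2$. The coordinate $\xi$ adds at most $\kappa^2/r^2\le\kappa/(2r)$. Hence
$$\Phi(C)\le1-\frac1r-\frac\kappa{2r}.\tag{15}$$

**Step 7: running time.** Since $r\le6K$, an approximation with $\epsilon\le\kappa/(24K)$ distinguishes (11) from (15).

For a small fixed $\epsilon$, take $K=\lfloor\kappa/(24\epsilon)\rfloor$. Then $K\ge\max\{\Delta+1,\kappa/(48\epsilon)\}$, and $K\le M$ for all large $M$. An algorithm with running time $O(N^{\eta/\epsilon})$ would solve the gap problem in time
$$\big(2^{48c_1\epsilon M/\kappa}+2^{48c_1\eta M/\kappa}\big)\operatorname{poly}(M).$$
For sufficiently small constants $\epsilon_0$ and $\eta$, this contradicts Gap-ETH.

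Finally, take $K=M$ and $\epsilon=\kappa/(24M)$. The reduction then runs in polynomial time, so an algorithm polynomial in $N$ and $1/\epsilon$ would imply $\mathrm P=\mathrm{NP}$. $\blacksquare$
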